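\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\s}{\mathrm{s}}

\title{A converse to the one-end damping criterion for diagonalizable port-Hamiltonian networks with finite-order speed crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strict dissipation at one end point is the classical sufficient condition for exponential stability of a port-Hamiltonian (pH) system on an interval. We prove that it is also necessary, up to a change of the state variable. Our hypothesis is that the system is $C^1$-diagonalizable and that different wave speeds on the same edge meet only finitely often and to finite order. This covers all string networks with $C^1$ coefficients and all analytic Hamiltonian densities. Such a system is exponentially stable if and only if it is similar to a vector-valued string, with a density of bounded variation, that is fixed at one end and damped at the other. Without interior damping the transformation can be made energy preserving, after finitely many uncoupled uniform strings are added. If moreover there is only one damper, nothing has to be added and the network is unitarily equivalent to one ordinary string. An example shows that the coefficients of this string cannot always be chosen piecewise $C^1$.
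\end{abstract}

\section{Introduction}

Networks of strings, beams and transmission lines are commonly modeled as distributed port-Hamiltonian (pH) systems \cite{JZ},
\begin{equation}\label{pH}
\partial_t x=\big(\bm P_1\partial_\zeta+\bm G_0\big)(\bm H(\zeta)x),\qquad
\tilde{\bm W}_B\begin{pmatrix}(\bm Hx)(t,b)\\(\bm Hx)(t,a)\end{pmatrix}=0,\qquad x(0)=x_0 .
\end{equation}
Here $x(t,\zeta)\in\R^n$ for $t\ge0$ and $\zeta\in[a,b]$. The density $\bm H$ contains the material parameters, and $\tilde{\bm W}_B$ describes the couplings and the dampers.

The standard tool for proving exponential stability of \eqref{pH} is the criterion of Villegas, Zwart, Le Gorrec and Maschke \cite{VZLM}: it suffices that the dissipated power dominates $\|\bm Hx\|^2$ at one end point. Schmid \cite{Sch} extended it to densities of bounded variation. Many stable networks violate the criterion, and this has led to exact characterizations of other kinds. In the frequency domain, one is due to Trostorff and Waurick \cite{TW}, and one for all measurable densities to K\"uttler and Waurick \cite{KW}. In the time domain, Gernandt and Roschkowski \cite{GR} characterize stability by the boundary energy integrated over a time window.

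The motivating observation in \cite{GR} is that the classical criterion holds for a damped string but fails for the same string written as two coupled pieces. In that example the failure is caused by the choice of state variables. We ask whether it can have any other cause, and we show that under a condition on the wave speeds, Assumption~\ref{ass}~(d), it cannot. For an exponentially stable system satisfying Assumption~\ref{ass} we prove that
\begin{itemize}
\item[\rm(i)] it is similar to a vector-valued string with a density of bounded variation, fixed at one end and damped at the other (Theorem~\ref{thm:similar});
\item[\rm(ii)] if $\bm G_0$ is skew-symmetric, its direct sum with finitely many uniform damped strings is unitarily equivalent to such a string (Theorem~\ref{thm:unitary});
\item[\rm(iii)] if $\bm G_0$ is skew-symmetric and there is one damper, it is itself unitarily equivalent to an ordinary damped string (Theorem~\ref{thm:unitary}).
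\end{itemize}
The classical criterion applies to each target system, so each statement characterizes exponential stability. There is no restriction on the topology of the network or on the arithmetic of its travel times.

Realizations by strings and canonical systems have a long history in inverse spectral theory \cite{dB,KN,AD}. In general that theory produces coefficients which are only measures or integrable functions. For scalar spectral weights comparable to a constant, Bessonov \cite{Bes} obtains a Muckenhoupt condition. This is too weak for our purpose, since the observability estimate behind the criterion already fails for some H\"older continuous densities \cite{CZ}. Bounded variation is classical in two situations: for uniform lines with commensurate travel times \cite{Ric}, and for spectral weights that differ from a constant by the Fourier transform of an integrable function, by the continuous analogue \cite{Den} of Baxter's theorem \cite{Bax}. A general network is of neither type, because the differences of its echo times can form a dense set. Our main task is to prove bounded variation and uniform positivity of the new density in this case, for matrix-valued data.

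The algebraic part of the construction follows the triangular model of Liv\v{s}ic and the method of operator identities \cite{GK,Sak}. The analytic part is a triangular factorization theorem. It uses ideas of Brandenburg \cite{Bra} and Jaffard \cite{Jaf}; see \cite{KSW} for related results on infinite matrices.

Section~\ref{sec:prelim} fixes the setting. In Section~\ref{sec:tools} we show that the energy of the boundary signals becomes a local energy in suitable coordinates. The characterizations of stability follow in Section~\ref{sec:main}. Section~\ref{sec:examples} treats two networks, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notations and preliminaries}\label{sec:prelim}

All spaces are real; the complex case follows by complexification. We write $1_I$ for an indicator function, $BV$ for the functions of bounded variation, and $\lesssim$ for an inequality up to a constant that depends only on the fixed data. The state space $\mathcal X$ is $L^2([a,b],\R^n)$ with $\|x\|_{\mathcal X}^2=\frac12\int_a^bx^\top\bm Hx\dd\zeta$. The operator $\bm A=(\bm P_1\partial_\zeta+\bm G_0)\bm H$ is defined on those $x$ for which $\bm Hx\in H^1$ satisfies the boundary condition in \eqref{pH}.

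\begin{assumption}\label{ass}
The data of \eqref{pH} satisfy the following conditions.
\begin{itemize}
\item[\rm(a)] $\tilde{\bm W}_B\in\R^{n\times2n}$ has rank $n$, and the form $\frac12(z_a^\top\bm P_1z_a-z_b^\top\bm P_1z_b)$ is nonnegative for $(z_b,z_a)\in\ker\tilde{\bm W}_B$.
\item[\rm(b)] $\bm H\in C^1([a,b],\R^{n\times n})$ is symmetric and positive definite.
\item[\rm(c)] $\bm P_1$ is symmetric and invertible, and $\bm G_0+\bm G_0^\top\le0$.
\item[\rm(d)] $\bm P_1,\bm G_0,\bm H$ are block diagonal with common blocks, called edges; a single edge is allowed. On each edge, $\bm H\bm P_1$ has a $C^1$ basis of eigenvectors. Two eigenvalues of the same edge are either identical, or their difference has finitely many zeros and some negative power of its modulus is integrable.
\end{itemize}
\end{assumption}

Conditions (a)--(c) are the usual ones, and they imply that $\bm A$ generates a contraction semigroup $(\bm T(t))_{t\ge0}$, see \cite{JZ,GR}. Condition (d) holds on every edge whose eigenvalues have constant multiplicities, in particular on strings and transmission lines. By Rellich's theorem \cite[Section~II.6]{Kat}, applied to $\bm H^{1/2}\bm P_1\bm H^{1/2}$, it also holds whenever $\bm H$ is real analytic on $[a,b]$. The form in (a) is the power dissipated at the boundary. We call its rank $r$ the \emph{number of dampers}.

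We use the classical criterion in the following version \cite[Theorem~3.5]{Sch}, see also \cite[Theorem~1.1]{TW}.

\begin{theorem}\label{thm:classical}
Assume {\rm(a)}, {\rm(c)} and $\bm G_0=-\bm G_0^\top$. Let $\bm H$ be symmetric, uniformly positive definite and of bounded variation. If there are $k>0$ and $\delta\in\{a,b\}$ with
\begin{equation}\label{oneend}
2\langle\bm Ax,x\rangle_{\mathcal X}\le-k\|(\bm Hx)(\delta)\|^2\qquad\text{for all }x\in D(\bm A),
\end{equation}
then $(\bm T(t))_{t\ge0}$ is exponentially stable.
\end{theorem}

\begin{definition}
A \emph{damped vector string} of size $m$ is a pH system on $[0,1]$ of the form
\begin{equation}\label{string}
\partial_tx=\begin{pmatrix}\bm 0_m&\bm 1_m\\\bm 1_m&\bm 0_m\end{pmatrix}\partial_\zeta\begin{pmatrix}v\\F\end{pmatrix},\quad
\begin{pmatrix}v\\F\end{pmatrix}=\bm H_\s x,\quad v(t,0)=0,\quad F(t,1)=-v(t,1),
\end{equation}
where $\bm H_\s:[0,1]\to\R^{2m\times2m}$ is symmetric, uniformly positive definite and of bounded variation. It is \emph{ordinary} if $m=1$ and $\bm H_\s$ is diagonal. It is \emph{matched} if $m=1$ and $\bm H_\s$ is a constant multiple of $\bm1_2$.
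\end{definition}

We write $\mathcal X_\s,\bm A_\s,\bm T_\s$ for the associated objects. Since $2\langle\bm A_\s x,x\rangle=-\frac12\|(\bm H_\s x)(1)\|^2$, every damped vector string satisfies \eqref{oneend} and is exponentially stable. By d'Alembert's formula, the matched string with $\bm H_\s=(2/\ell)\bm1_2$ is unitarily equivalent to the left shift semigroup on $L^2(0,\ell)$.

\paragraph{Characteristic variables.}
Expanding $\bm Hx$ in the eigenvectors from (d) turns \eqref{pH} into
\begin{equation}\label{char}
\partial_tu_k+\lambda_k(\zeta)\partial_\zeta u_k=(\bm B(\zeta)u)_k,\qquad u^{\rm in}=\bm Ku^{\rm out},
\end{equation}
with nonvanishing $\lambda_k\in C^1$ and continuous $\bm B$. Here $u^{\rm in}$ and $u^{\rm out}$ collect the values at the inflow and outflow ends. The boundary condition has this form because, by (a), $u^{\rm out}=0$ forces $u^{\rm in}=0$ on the $n$-dimensional space $\ker\tilde{\bm W}_B$. If $\lambda$ is a possibly repeated speed on an edge, the corresponding diagonal block $\bm B_\lambda$ of $\bm B$ is removed by the change of basis $G$ that solves $\lambda G'=\bm B_\lambda G$. We may therefore assume that, whenever $\bm B_{ik}\not\equiv0$, the function $|\lambda_i-\lambda_k|$ has finitely many zeros and an integrable negative power.

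\paragraph{Delay equations.}
Fix $p\in(1,2]$ and a finitely generated subgroup $\G\ne\{0\}$ of $\R$. We identify a measure on $\R$ with the operator of convolution by it, and we extend functions by zero. A measure is \emph{causal} if it is supported in $[0,\infty)$ and \emph{anticausal} if it is supported in $(-\infty,0]$. It is \emph{simple} if its support is bounded from below and if, on every bounded interval, it consists of an $L^p$ function and finitely many atoms located in $\G$.

Let $\mathcal R_0$ be the set of causal simple measures without an atom at $0$. Every matrix in $1+\mathcal R_0^{m\times m}$ has an inverse of the same form. Indeed, the Neumann series converges on each bounded interval after multiplication by $e^{-\sigma t}$ with $\sigma$ large.

By a \emph{delay equation} we mean a system
\begin{equation}\label{delay}
w_j(t+\ell_j)=\sum_{k=1}^m\int_{[0,\ell_k)}w_k(t+\theta)\,\mu_{jk}(\mathrm d\theta),\qquad t>0,\quad j=1,\dots,m,
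\end{equation}
for $w\in L^2_{\rm loc}([0,\infty),\R^m)$, with simple measures $\mu_{jk}$ and positive $\ell_j\in\G$. We number the components so that $\ell_1\le\dots\le\ell_m$. Write \eqref{delay} as $Qw=0$ on $(0,\infty)$, where $Q$ is anticausal and compactly supported. With the Dirac measures $Z=\diag(\delta_{\ell_j})$ we have
\[
M:=QZ\in1+\mathcal R_0^{m\times m},
\]
so $Q$ has the causal inverse $Q^{-1}=ZM^{-1}$. Hence every \emph{initial segment} $w^0=(w_j1_{(0,\ell_j)})_j\in\bigoplus_jL^2(0,\ell_j)$ belongs to exactly one solution, namely
\begin{equation}\label{solution}
w=w^0-Q^{-1}1_{(0,\infty)}Qw^0 .
\end{equation}
The space of solutions is denoted by $\mathcal W$.

We call \eqref{delay} \emph{stable} if $\mathcal W\subset L^2(0,\infty)^m$. In that case $\|w\|_{L^2}\lesssim\|w^0\|_{L^2}$ by the closed graph theorem, and the left shift on $\mathcal W$ is exponentially stable by Datko's theorem \cite[Theorem~V.1.8]{EN}. Moreover, the Fourier transform of $Q$ satisfies
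\begin{equation}\label{symbol}
\sup_{\omega\in\R}\|\hat Q(\omega)^{-1}\|<\infty .
\end{equation}
To see this, let $z\in\mathbb C^m$ be a unit vector. On $(0,\infty)$, the function $e^{i\omega t}z$ differs from the solution with the same initial segment by $Q^{-1}1_{(0,\infty)}e^{i\omega t}\hat Q(\omega)z$. Taking norms in $L^2(0,\tau)$ gives $\sqrt\tau\le c_1+c_2(\tau)\|\hat Q(\omega)z\|$ with $c_1,c_2$ independent of $\omega$ and $z$. Now choose $\tau>c_1^2$.

\section{From boundary energy to local energy}\label{sec:tools}

\subsection{The boundary signals}

Reductions of hyperbolic systems to delay equations are well known, see for instance \cite{ADM}. We need one that is an isomorphism of state spaces. It is obtained by cutting the edges into short pieces.

\begin{proposition}\label{prop:signals}
Under Assumption~\ref{ass} there are $p$, $\G$, a delay equation \eqref{delay} and a linear bijection $\mathcal X\ni x_0\mapsto w\in\mathcal W$ with the following properties.
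\begin{itemize}
\item[\rm(a)] The norms $\|x_0\|_{\mathcal X}$ and $\|w^0\|_{L^2}$ are equivalent, and $\bm T(t)x_0$ is mapped to $w(t+\cdot)$.
\item[\rm(b)] For $x_0\in D(\bm A)$, the components of $w(t)$ are point values of components of $u(t)$, and they include $u^{\rm out}(t)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x_0\in D(\bm A)$. Then $u$ is continuous and locally $H^1$ in $(t,\zeta)$, and for $\varrho\ge2$
\begin{equation}\label{balance}
\partial_t|u_k|^\varrho+\partial_\zeta\big(\lambda_k|u_k|^\varrho\big)=O(\|u\|^\varrho).
\end{equation}
Multiply \eqref{balance} by an affine weight that equals $1$ at the inflow end of $u_k$ and is large at its outflow end. Sum over $k$, integrate, and apply Gronwall's inequality. On bounded time intervals, this bounds $\|u(t)\|^\varrho_{L^\varrho}$ and $\int\|u^{\rm out}\|^\varrho\dd t$ by a multiple of $\|u(0)\|^\varrho_{L^\varrho}$. Integrating \eqref{balance} over rectangles gives the same bound for $\int\|u(t,\zeta)\|^\varrho\dd t$, uniformly in $\zeta$.

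Suppose that $\bm B_{ik}\not\equiv0$. A characteristic $\dot\zeta=\lambda_i(\zeta)$ starting at $t=0$ consists of boundedly many arcs on which $\lambda_k-\lambda_i$ has one sign. Integrating \eqref{balance} over the region between such an arc and the line $t=0$ yields
\[
\int_{\rm arc}|\lambda_k-\lambda_i|\,|u_k|^\varrho\dd t\lesssim\|u(0)\|_{L^\varrho}^\varrho .
\]
Fix $\varrho$ so large that $|\lambda_k-\lambda_i|^{-1/(\varrho-1)}$ is integrable for all these pairs, and let $p$ be the conjugate exponent. By H\"older's inequality, along every such characteristic,
\begin{equation}\label{along}
\int|(\bm Bu)_i|\dd t\lesssim\|u(0)\|_{L^\varrho}.
\end{equation}

Now cut $[a,b]$ into $N$ equal intervals. Let $j$ run through the $m=Nn$ pairs formed by a component $i$ and an interval. Let $\ell_j$ be the time that an $i$-characteristic needs to cross this interval, and let $w_j(t)$ be the value of $u_i(t)$ at its downstream end. The value at the upstream end is $(\tilde Kw(t))_j$ for a constant matrix $\tilde K$.

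For $0<\theta<\ell_j$, the number $w_j(\theta)$ is a value of $u_i(0)$ plus the integral of $(\bm Bu)_i$ along a characteristic. The first term is a change of variables. It is an isomorphism in $L^2$ and in $L^\varrho$, with bounds independent of $N$. By Minkowski's inequality, in either space the second term has norm $\lesssim\int_0^{\max\ell_j}\|u(t)\|\dd t\lesssim N^{-1}\|u(0)\|$. We fix $N$ large. Then $x_0\mapsto w^0$ extends to an isomorphism of $\mathcal X$ onto $\bigoplus_jL^2(0,\ell_j)$, and $\|u(0)\|_{L^\varrho}\lesssim\|w^0\|_{L^\varrho}$.

By \eqref{along}, $|w_j(\ell_j)-(\tilde Kw(0))_j|\lesssim\|w^0\|_{L^\varrho}$. Hence there are $g_{jk}\in L^p(0,\ell_k)$ such that
\[
w_j(\ell_j)=(\tilde Kw(0))_j+\sum_k\int_0^{\ell_k}g_{jk}(\theta)w_k(\theta)\dd\theta\qquad\text{for all }x_0\in D(\bm A).
\]
Applied to $\bm T(t)x_0$, this is \eqref{delay}, with $\G$ generated by the $\ell_j$. The assertions follow from \eqref{solution} and the density of $D(\bm A)$.
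\end{proof}

\subsection{A triangular factorization that preserves bounded variation}

Choose a basis $\gamma_1,\dots,\gamma_d$ of $\G$, and put $\langle\gamma\rangle=(1+\sum|n_i|)^{d+1}$ for $\gamma=\sum n_i\gamma_i$. We consider operators on vector-valued functions of the form
\begin{equation}\label{class}
(X\phi)(t)=\sum_{\gamma\in\G}c_\gamma(t)\phi(t-\gamma)+\int k(t,s)\phi(s)\dd s,\quad
\|c_\gamma\|_\infty\le\frac c{\langle\gamma\rangle},\quad\|k(t,s)\|\le\kappa(t-s),
\end{equation}
with $\kappa\in L^p$. The kernel of $X$ is a measure on $\R^2$, and we require it to be supported in a fixed large square. Let $\mathfrak A$ be this class, and let $|X|$ be the infimum of $c+\|\kappa\|_{L^p}$. The operator norm in $L^2$ is $\|X\|$, and the total variation of the kernel is $\|X\|_\tv=\sum\|c_\gamma\|_{L^1}+\|k\|_{L^1}$.

The class $\mathfrak A$ is complete and closed under adjoints and products. Its elements are bounded on all Lebesgue spaces, with norm $\lesssim|X|$. Convolving the majorants gives
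\begin{equation}\label{products}
|XY|\lesssim|X||Y|,\qquad\|XY\|_\tv\lesssim|X|\,\|Y\|_\tv,\qquad\|XY\|_\tv\lesssim\|X\|_\tv\,|Y| .
\end{equation}
For a countable family $X=(X_i)$, we define $|X|$ by requiring the same $c$ and $\kappa$ for all members. We put $\|X\|=\sup_i\|X_i\|$ and multiply families termwise.

\begin{lemma}\label{lem:powers}
If a family $B$ satisfies $|B|<\infty$ and $\|B\|<q$, then $|B^j|\lesssim q^j$ for $j\ge1$.
\end{lemma}

\begin{proof}
Write a family as $X=X_a+X_c$, according to the two terms in \eqref{class}. Testing with indicator functions of short intervals around $t-\gamma$ and around a Lebesgue point $t$ of $c_\gamma$ shows that $\|c_\gamma\|_\infty\le\|X\|$. For $\vartheta=1/(d+2)$ the sequence $\langle\gamma\rangle^{\vartheta-1}$ is summable. Therefore
\[
\sigma:=\sum_\gamma\sup_i\|c_{i,\gamma}\|_\infty\lesssim|X|^{1-\vartheta}\|X\|^\vartheta .
\]
By Young's inequality there is $e\in\mathbb N$, depending only on $p$, such that $X_c^e$ maps $L^1$ to $L^2$ and $L^2$ to $L^\infty$ with norm $\lesssim|X|^e$. Put $\nu=2e+1$ and expand $(X_a+X_c)^\nu$.

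Every word that contains $X_a$ has norm $|\cdot|\lesssim|X|^{\nu-1}\sigma$. For the word $X_a^\nu$ this uses that the weight of a sum of $\nu$ elements of $\G$ is $\lesssim$ the largest of their weights. The remaining word $X_c^eX_cX_c^e$ maps $L^1$ to $L^\infty$, so its kernel is bounded by a multiple of $|X|^{\nu-1}\|X_c\|$. Since $\|X_c\|\le\|X\|+\sigma$, we obtain
\[
|X^\nu|\lesssim|X|^{\nu-\vartheta}\|X\|^\vartheta .
\]
Take $X=B^j$. The limit $\rho=\lim|B^j|^{1/j}$ exists by \eqref{products} and satisfies $\rho^\nu\le\rho^{\nu-\vartheta}\|B\|^\vartheta$. Thus $\rho\le\|B\|<q$.
\end{proof}

Let $\phi^h$ be the translate of $\phi$ by $h$, and define $X^h$ by $X^h\phi^h=(X\phi)^h$. We call $X\in\mathfrak A$ \emph{regular} if $\|X^h-X\|_\tv=O(|h|)$ as $h\to0$. Adjoints and, by \eqref{products}, products of regular operators are regular. A regular operator is bounded on $BV$, because
\[
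\|(X\phi)^h-X\phi\|_{L^1}\lesssim\|X^h-X\|_\tv\|\phi\|_\infty+|X|\,\|\phi^h-\phi\|_{L^1}.
\]
Let $\mathcal M$ be the convolution algebra of measures $\sum c_\gamma\delta_\gamma+k$ with $c_\gamma=O(1/\langle\gamma\rangle)$ and $k\in L^1\cap L^p$. We use the same letter for matrices over $\mathcal M$. If $\mu\in\mathcal M$ and $I,J$ are bounded intervals, then $\phi\mapsto1_I\,\mu(1_J\phi)$ is regular.

Next, let $I_1,\dots,I_N$ be bounded open intervals with affine bijections $\eta_j:I_j\to(0,1)$. These maps, together with constant factors, identify $\mathcal E=\bigoplus_jL^2(I_j)$ unitarily with $L^2((0,1),\R^N)$. Let $P_\zeta$ be the projection onto the functions supported in $(0,\zeta)$. An operator on $\mathcal E$ is \emph{triangular} if it leaves the range of every $P_\zeta$ invariant. A general positive invertible operator has no triangular factorization \cite{Lar}, but a regular one does.

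\begin{proposition}\label{prop:factor}
Let $S$ be a regular, self-adjoint, positive and invertible operator on $\mathcal E$. Then $S=L^*L$, where $L$ and $L^{-1}$ are triangular, and where $L$, $L^{-1}$ and their adjoints are bounded on $L^1$, $L^2$ and $BV$.
\end{proposition}

\begin{proof}
After scaling, $\varepsilon\le S\le1$ for some $\varepsilon>0$. Put $B=1-S$, where $1$ is the identity of $\mathcal E$, and fix $q\in(\|B\|,1)$. Let $\Pi$ restrict the $(j,k)$ entry of a kernel to the convex set
\[
\{(t,s)\in I_j\times I_k:\ \eta_j(t)<\eta_k(s)\}.
\]
Define $\mathcal TY=\Pi(BY)$ and $X_j=\mathcal T^j1$ for $j\ge0$.

\emph{Step 1: decay.} For $\nu\in\mathbb N$ let $\Delta_i=P_{i/\nu}-P_{(i-1)/\nu}$ and $\Pi_\nu Y=\sum_{i=1}^\nu P_{(i-1)/\nu}Y\Delta_i$. The maps $\Pi_\nu$ are uniformly bounded for $\|\cdot\|_\tv$. Horizontal and vertical lines are null sets for kernels in $\mathfrak A$, so $\|\Pi_\nu Y-\Pi Y\|_\tv\to0$ by dominated convergence. Consequently, for $\mathcal T_\nu Y=\Pi_\nu(BY)$ and fixed $j\geq1$,
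\[
\mathcal T_\nu^jY=\sum_{i=1}^\nu\big(P_{(i-1)/\nu}B\big)^jY\Delta_i\longrightarrow\mathcal T^jY\qquad\text{in }\|\cdot\|_\tv .
\]
Apply Lemma~\ref{lem:powers} to the family $(P_\zeta B)$ with rational $\zeta$. The summands above have disjoint supports, and pointwise majorants survive the limit. Hence
\begin{equation}\label{decay}
|X_j|\lesssim q^j,\qquad\|\mathcal T^jY\|_\tv\lesssim q^j\|Y\|_\tv .
\end{equation}

\emph{Step 2: regularity.} We have $X_j^h=\mathcal T^hX_{j-1}^h$, where $\mathcal T^hY=\Pi^h(B^hY)$ and $\Pi^h$ restricts to the sets translated by $(h,h)$. By convexity, on each line $t-s=\mathrm{const}$ the original and the translated set differ in measure at most $2|h|$. Together with the regularity of $B$, this gives $\|(\mathcal T^h-\mathcal T)Y\|_\tv\lesssim|h|\,|Y|$. Now iterate the identity
\[
X_j^h-X_j=\mathcal T(X_{j-1}^h-X_{j-1})+(\mathcal T^h-\mathcal T)X^h_{j-1}.
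\]
By \eqref{decay} we get $\|X_j^h-X_j\|_\tv\lesssim(j+1)q^j|h|$. Thus $X=\sum_{j\ge0}X_j$ is regular. It is also triangular.

\emph{Step 3: the diagonal factor.} Since $\Pi X=X-1=\Pi(BX)$, we have $\Pi(SX)=0$. This means that $X^*S$ is triangular. Hence $\Omega=X^*SX$ is triangular and self-adjoint. It therefore commutes with all $P_\zeta$, and so it is the multiplication by a matrix function $\Omega(\zeta)$. This function is in $BV$, because $\Omega$ is regular and can be applied to constants.

The operators $X^{(\nu)}=\sum_i\Delta_iX\Delta_i$ are uniformly bounded and converge to $1$ in $\|\cdot\|_\tv$, hence weakly. Moreover,
\[
\langle\Omega\phi,\phi\rangle=\sum_i\langle SX\Delta_i\phi,X\Delta_i\phi\rangle\ge\varepsilon\|X^{(\nu)}\phi\|^2 .
\]
Letting $\nu\to\infty$ gives $\Omega\ge\varepsilon$, and therefore $X^*X\ge\varepsilon$.

The same argument applies to $1-\lambda B$ and $\sum\lambda^jX_j$ for $0\le\lambda\le1$. It connects $X$ to the identity by a continuous path of operators that are uniformly bounded below, so $X$ is invertible. Now $L=\Omega^{-1/2}X^*S$ has the inverse $X\Omega^{-1/2}$, and it has all the stated properties.
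\end{proof}

\subsection{Construction of the string}

\begin{proposition}\label{prop:string}
Let \eqref{delay} be stable. Let $E$ be an $m\times m$ matrix such that $E$ and $E^{-1}$ belong to $\mathcal M$ and are causal and compactly supported. Suppose that $\mathcal K=E^{-1}\mathcal W\subset L^2(0,\infty)^m$ is invariant under the left shift. Then the left shift on $\mathcal K$ is unitarily equivalent to the semigroup of a damped vector string of size $m$. For $m=1$ the string can be chosen ordinary.
\end{proposition}

\begin{proof}
The space $\mathcal K$ is closed. The shift on it is exponentially stable, since this holds on $\mathcal W$ and $E^{-1}$ has compact support.

\emph{Step 1: coordinates.} Gaussian elimination gives $M=M_+M_-$ in $1+\mathcal R_0^{m\times m}$, with $M_+$ upper unitriangular and $M_-$ lower triangular. As the $\ell_j$ are ordered, $ZM_-Z^{-1}\in1+\mathcal R_0^{m\times m}$. The matrix $ZM_+Z^{-1}$ is upper unitriangular with simple entries. We factor it as $UD_+$, with both factors upper unitriangular, $U$ anticausal and $D_+\in1+\mathcal R_0^{m\times m}$. This is done one superdiagonal at a time: the sum $U_{jk}+(D_+)_{jk}$ is determined by the previous entries, and we split it into its parts on $(-\infty,0]$ and $(0,\infty)$. Altogether,
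\[
ZQ=UD,\qquad D\in1+\mathcal R_0^{m\times m}.
\]
The matrices $U$ and $U^{-1}$ are simple, anticausal and compactly supported. Hence $D=U^{-1}ZQ$ has compact support too.

The map $y\mapsto f=DEy$ is a bijection of $L^2_{\rm loc}([0,\infty),\R^m)$, and $y\in\mathcal K$ holds exactly if $(Uf)_j=0$ on $(\ell_j,\infty)$ for all $j$. Put $t_0=\ell_1/2$ and
\[
\phi=(\phi_-,\phi_+)=\big(1_{(0,t_0)}f,\ 1_{(t_0,\infty)}Uf\big),\qquad\text{so that}\qquad f=\phi_-+1_{(t_0,\infty)}U^{-1}\phi_+ .
\]
We obtain an isomorphism $\mathcal J:\phi\mapsto y$ from $\mathcal E=L^2(0,t_0)^m\oplus\bigoplus_jL^2(t_0,\ell_j)$ onto $\mathcal K$. We parametrize each of these $2m$ intervals by $\zeta\in(0,1)$, with $\zeta=0$ at the end point $t_0$.

\emph{Step 2: the Gram operator is regular.} By \eqref{symbol}, $\hat D$ is uniformly invertible on $\R$. By the Riemann--Lebesgue lemma, the same holds for large $|\omega|$ for its atomic part $D_a$. Now $\hat D_a(\omega)$ is a trigonometric polynomial evaluated at $(\omega\gamma_1,\dots,\omega\gamma_d)$. By Kronecker's theorem this polynomial is invertible on the whole $d$-torus. Its inverse is smooth, so $D_a^{-1}\in\mathcal M$.

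Write $D_a^{-1}D=1+k_1$ with $k_1\in L^1\cap L^p$. Wiener's lemma gives an inverse $1+k_2$ with $k_2\in L^1$, and $k_2=-k_1-k_1*k_2\in L^p$. Thus $D$ is invertible in $\mathcal M$, and $\|y\|^2=\langle Wf,f\rangle$ for some $W\in\mathcal M$. Since $f$ is supported in $[0,\ell_m]$, the operator $S=\mathcal J^*\mathcal J$ is built from convolutions in $\mathcal M$ and restrictions to bounded intervals. So $S$ is regular.

Let $S=L^*L$ as in Proposition~\ref{prop:factor}. Then $y\mapsto\psi=L\mathcal J^{-1}y$ is unitary from $\mathcal K$ onto $L^2((0,1),\R^{2m})$. We identify the two spaces in this way.

\emph{Step 3: the inverse of the generator.} Let $A_0$ generate the shift on $\mathcal K$, so that $(A_0^{-1}y)(t)=-\int_t^\infty y$. Define a $2m\times m$ matrix function $\alpha$ by
\[
\int_0^\infty y\dd t=\alpha^*\psi:=\int_0^1\alpha(\zeta)^\top\psi(\zeta)\dd\zeta .
\]
Integration by parts gives $A_0^{-1}+(A_0^{-1})^*=-\alpha\alpha^*$. We also have $\int f=\hat D(0)\hat E(0)\int y$, with an invertible matrix. Since $\phi_-$ is arbitrary, $\alpha^*$ is onto.

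On $\mathcal E$ define $V_0\phi=\big(\int_0^t\phi_-,\,-\int_t^\infty\phi_+\big)$. In the variable $\zeta$ this reads
\begin{equation}\label{V0}
(V_0\phi)(\zeta)=\Lambda\int_\zeta^1\phi,\qquad\Lambda=\diag(t_0,\dots,t_0,\,t_0-\ell_1,\dots,t_0-\ell_m).
\end{equation}
If $\int y=0$, then $A_0^{-1}y=\int_0^ty$, and hence $DEA_0^{-1}y=\int_0^tf=-\int_t^\infty f$. In this case $A_0^{-1}y$ has the coordinates $V_0\phi$. So $V=LV_0L^{-1}$ agrees with $A_0^{-1}$ on $\ker\alpha^*$, and there is a $2m\times m$ matrix function $\beta$ with
\begin{equation}\label{beta}
V-A_0^{-1}=\big(\beta+\tfrac12\alpha\big)\alpha^*,\qquad\text{whence}\qquad V+V^*=\beta\alpha^*+\alpha\beta^* .
\end{equation}
The operator $V$ is triangular and Hilbert--Schmidt. The kernels of $V$ and $V^*$ therefore lie on opposite sides of the diagonal, and \eqref{beta} implies
\begin{equation}\label{V}
(V\psi)(\zeta)=\beta(\zeta)\int_\zeta^1\alpha^\top\psi+\alpha(\zeta)\int_\zeta^1\beta^\top\psi .
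\end{equation}

\emph{Step 4: the square matrix $\Gamma=(\beta,\,-\frac12\alpha)$ is in $BV$ and has a bounded inverse.} In the coordinates $\phi$, the functional $\int f$ is represented by constants and by distribution functions of the entries of $U^{-1}$. These are in $BV$, and $(L^{-1})^*$ preserves $BV$. Hence $\alpha\in BV$.

The function $A_0^{-1}y$ lies in $H^1(0,\infty)$, so its extension by zero is locally in $BV$. The map $\mathcal J^{-1}$ consists of restrictions and of convolutions with compactly supported measures, so $\mathcal J^{-1}A_0^{-1}y\in BV$. Also $V_0\phi\in BV$. As $L$ preserves $BV$, the range of $V-A_0^{-1}$ lies in $BV$. Since $\alpha^*$ is onto, \eqref{beta} gives $\beta\in BV$.

By \eqref{V0} we have $\|\phi\|_{L^1}\lesssim\|V_0\phi\|_{BV}$. Using the bounds for $L$ on $L^1$ and for $L^{-1}$ on $BV$, and then \eqref{V}, we find
\[
\|\psi\|_{L^1}\lesssim\|V\psi\|_{BV}\lesssim\|\Gamma^\top\psi\|_{L^1}\qquad\text{for all }\psi\in L^2 .
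\]
Letting $\psi$ concentrate at a point of continuity of $\Gamma$ shows that $\|\Gamma(\zeta)^{-1}\|\lesssim1$ almost everywhere.

\emph{Step 5: the string.} Put $\bm H_\s=(2\Gamma^\top\Gamma)^{-1}$ and $\bm U\psi=2\Gamma^\top\psi$. By Step 4, $\bm H_\s$ is uniformly positive definite and of bounded variation. We have $\bm H_\s\bm U\psi=\Gamma^{-1}\psi$, so $\bm U$ is unitary onto $\mathcal X_\s$. From \eqref{beta} and \eqref{V},
\[
A_0^{-1}\psi=\Gamma\begin{pmatrix}v\\F\end{pmatrix},\qquad v(\zeta)=-\int_0^\zeta\alpha^\top\psi,\qquad F(\zeta)=\int_0^1\alpha^\top\psi-2\int_\zeta^1\beta^\top\psi .
\]
Thus $\bm H_\s\bm UA_0^{-1}\psi=(v,F)\in H^1$, with $v(0)=0$, $F(1)=-v(1)$ and $(F',v')=\bm U\psi$. This says that $\bm A_\s$ extends $\bm UA_0\bm U^{-1}$. Both operators are generators, so they are equal.

\emph{Step 6: the case $m=1$.} Here $U=1$, and $\|y\|^2$ is the integral of $|\hat f|^2$ against a scalar weight. The reflection $f\mapsto f(\ell_1-\cdot)$ therefore induces a unitary involution $R$ on the space of the $\psi$. It is triangular and self-adjoint, so it commutes with every $P_\zeta$. Furthermore $R\alpha=\alpha$, and $RVR=-V$ by \eqref{V0}. Then \eqref{beta} gives $(\beta+R\beta)\alpha^*+\alpha(\beta+R\beta)^*=0$. In a real space this forces $R\beta=-\beta$. Hence $\langle P_\zeta\alpha,\beta\rangle=0$ for all $\zeta$. So $\alpha^\top\beta=0$ almost everywhere, and $\bm H_\s$ is diagonal.
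\end{proof}

\section{Applications to exponential stability}\label{sec:main}

We can now prove the converse of Theorem~\ref{thm:classical}.

\begin{theorem}\label{thm:similar}
For a pH system \eqref{pH} satisfying Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The system is exponentially stable.
\item[\rm(ii)] There are a damped vector string \eqref{string} and a bounded bijection $\bm U:\mathcal X\to\mathcal X_\s$ with $\bm U\bm T(t)=\bm T_\s(t)\bm U$ for all $t\ge0$.
\end{itemize}
In {\rm(ii)} one can achieve $\|\bm Ux_0\|^2_{\mathcal X_\s}=\int_0^\infty\|w(t)\|^2\dd t$, with $w$ from Proposition~\ref{prop:signals}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:classical}, (ii) implies (i). Assume (i). Proposition~\ref{prop:signals} gives $\|w\|_{L^2(t,t+\ell_1)}\lesssim\|\bm T(t)x_0\|_{\mathcal X}$. So the delay equation is stable, and $x_0\mapsto w$ is an isomorphism of $\mathcal X$ onto $\mathcal W\subset L^2(0,\infty)^m$. Apply Proposition~\ref{prop:string} with $E=1$.
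\end{proof}

\begin{remark}
The new energy is a time integral of boundary values, an infinite-horizon relative of the quantity in \cite[Theorem~2]{GR}. It is nonlocal in $x_0$ but local in $\bm Ux_0$. Dissipativity was used only to reach the form \eqref{char}. Theorem~\ref{thm:similar} therefore holds for every hyperbolic system \eqref{char} with an arbitrary real matrix $\bm K$, under the condition on $\bm B$ and the speeds stated there.
\end{remark}

To preserve the original energy, we must recover all boundary signals from the dissipated ones.

\begin{lemma}\label{lem:bezout}
Let \eqref{delay} be stable, and let $C\in\R^{r\times m}$ and $t_1>0$ satisfy $\|w^0\|_{L^2}\lesssim\|Cw\|_{L^2(0,t_1)}$ on $\mathcal W$. Then there are compactly supported anticausal matrix measures $X\in\mathcal M$ and $Y$ with $XC+YQ=1$. In particular, $w=XCw$ on $(0,\infty)$ for all $w\in\mathcal W$.
\end{lemma}

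\begin{proof}
By \eqref{solution}, the map $O:w^0\mapsto1_{(0,t_1)}Cw$ is in $\mathfrak A$. By Lemma~\ref{lem:powers} and a Neumann series, so is its left inverse $(O^*O)^{-1}O^*$. Hence, for almost every $t\in(0,\ell_1)$,
\[
w(t)=(X_tCw)(t),
\]
where the measure $X_t$ is supported in $[t-t_1,t]$ and obeys the majorants in \eqref{class} uniformly in $t$. One exceptional null set serves for a countable dense subset of $\mathcal W\cap H^1$, and then by continuity for all of $\mathcal W\cap H^1$.

Let $t\to0$ along a sequence for which every atom of $X_t$ converges and the densities converge weakly in $L^p$. The limit $X\in\mathcal M$ is supported in $[-t_1,0]$, and $w(0)=(XCw)(0)$ on $\mathcal W\cap H^1$. Shift invariance and density give $w=XCw$ on $(0,\infty)$ for all $w\in\mathcal W$.

Put $Y=(1-XC)Q^{-1}$. Its support is bounded from below. If $g$ is continuous with compact support in $(-\infty,0)$, then the restriction of $Q^{-1}g$ to $(0,\infty)$ lies in $\mathcal W$, and so $Yg=0$ on $(0,\infty)$. Hence $Y$ is anticausal.
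\end{proof}

\begin{theorem}\label{thm:unitary}
Let the pH system \eqref{pH} satisfy Assumption~\ref{ass} with $\bm G_0=-\bm G_0^\top$, and let it have $r$ dampers. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The system is exponentially stable.
\item[\rm(ii)] Its direct sum with finitely many suitable matched strings is unitarily equivalent to a damped vector string.
\item[\rm(iii)] It is unitarily equivalent to the restriction, to a closed invariant subspace, of $r$ uncoupled copies of one ordinary damped string.
\end{itemize}
For $r=1$ these conditions are also equivalent to the following one.
\begin{itemize}
\item[\rm(iv)] The system is unitarily equivalent to an ordinary damped string.
\end{itemize}
\end{theorem}

\begin{proof}
Each of (ii)--(iv) implies (i) by Theorem~\ref{thm:classical}. Assume (i), and take the stable delay equation from Proposition~\ref{prop:signals}. Fix $\varepsilon\in(0,\ell_1)$ and add it to the generators of $\G$.

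Since $u^{\rm out}$ parametrizes $\ker\tilde{\bm W}_B$ and $\bm G_0$ is skew-symmetric, there is $C\in\R^{r\times m}$ of rank $r$ with
\[
\|x_0\|^2_{\mathcal X}-\|\bm T(t)x_0\|_{\mathcal X}^2=\int_0^t\|Cw(s)\|^2\dd s .
\]
Hence $x_0\mapsto y=Cw$ is unitary from $\mathcal X$ onto $\mathcal Y=C\mathcal W\subset L^2(0,\infty)^r$, and it turns $\bm T$ into the left shift. Lemma~\ref{lem:bezout} applies with any $t_1$ such that $\|\bm T(t_1)\|<1$. Let $X$ and $Y$ be the resulting measures.

\emph{Proof of {\rm(ii)}.} We use the added strings to carry delayed copies of $w$. Choose $C'\in\R^{(m-r)\times m}$ so that $\binom C{C'}$ is invertible. Put $X'=\binom{C'X}{\delta_{-\varepsilon}X}$, and take a positive $\ell_0\in\G$ so large that $\delta_{\ell_0}X'$ is causal. Let
\[
\mathcal K=\mathcal Y\oplus L^2(0,\ell_0)^{2m-r},\qquad E=\begin{pmatrix}1&0\\\delta_{\ell_0}X'&1\end{pmatrix}.
\]
The left shift on $\mathcal K$ represents \eqref{pH} together with $2m-r$ matched strings. The matrices $E$ and $E^{-1}$ are causal, compactly supported and in $\mathcal M$. The space $E\mathcal K$ consists of all $(y,g,g')$ such that, for some $w\in\mathcal W$,
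\begin{equation}\label{copies}
y(t)=Cw(t),\qquad g(t+\ell_0)=C'w(t),\qquad g'(t+\ell_0)=w(t+\varepsilon)\qquad(t>0),
\end{equation}
with $g$ and $g'$ arbitrary on $(0,\ell_0)$. These functions satisfy
\begin{gather*}
y(t+\varepsilon)=Cg'(t+\ell_0),\qquad g(t+\ell_0+\varepsilon)=C'g'(t+\ell_0),\\
g'_j(t+\ell_0+\ell_j-\varepsilon)=\sum_k\int_{[0,\ell_k)}w_k(t+\theta)\,\mu_{jk}(\mathrm d\theta).
\end{gather*}
In the last integral we use \eqref{copies} to express $w(t+\theta)$ by $y(t+\theta)$ and $g(t+\ell_0+\theta)$ if $\theta<\varepsilon$, and by $g'(t+\ell_0+\theta-\varepsilon)$ if $\theta\ge\varepsilon$. The result is a delay equation of the form \eqref{delay}, with the lengths $\varepsilon$ for $y$, $\ell_0+\varepsilon$ for $g$, and $\ell_0+\ell_j-\varepsilon$ for $g'_j$.

By \eqref{copies}, its initial segments correspond bijectively to $w^0$ together with the values of $g,g'$ on $(0,\ell_0)$. Every initial segment therefore occurs in $E\mathcal K$. So $E\mathcal K$ is the whole solution space, and the new equation is stable. Proposition~\ref{prop:string} gives (ii).

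\emph{Proof of {\rm(iii)}.} Let $\Delta=\det Q$ and $\ell=\sum_j\ell_j$. The measure $\delta_\ell\Delta=\det M$ lies in $1+\mathcal R_0$ and is supported in $[0,\ell]$. Thus ``$\Delta y=0$ on $(0,\infty)$'' is a scalar delay equation. Let $\mathcal W_1$ be its solution space. Since $\adj Q$ is anticausal, each component of each $w\in\mathcal W$ lies in $\mathcal W_1$. Hence $\mathcal Y\subset\mathcal W_1^r$.

We check that the scalar equation is stable. If $g\in L^2$ has compact support, then $Q^{-1}g$ solves \eqref{delay} for large times and hence lies in $L^2$. By \eqref{symbol}, $\|Q^{-1}g\|_{L^2}\lesssim\|g\|_{L^2}$. By causality, the entries of $Q^{-1}$ are then bounded on all $L^2$ functions whose support is bounded from below. So is $\Delta^{-1}=\det Q^{-1}$. For $y\in\mathcal W_1$ the function $\Delta y$ has compact support, so $y\in L^2$. Proposition~\ref{prop:string} now identifies $\mathcal W_1$ with an ordinary damped string, which proves (iii).

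\emph{Proof of {\rm(iv)}.} For $r=1$ we show that $\mathcal Y=\mathcal W_1$. Now $X$ is a column and $C$ is a row, so $\det(1-XC)=1-CX$ and $\adj(1-XC)X=X$. Inserting $1-XC=YQ$ gives
\[
1-CX=(\det Y)\,\Delta,\qquad QX=Q(\adj Q)(\adj Y)X=(\adj Y)X\Delta .
\]
All these measures are anticausal. For $y\in\mathcal W_1$, the restriction $w$ of $Xy$ to $(0,\infty)$ therefore satisfies $Qw=0$ and $Cw=y$ on $(0,\infty)$. Thus $y\in\mathcal Y$.
\end{proof}

\section{Application to two networks}\label{sec:examples}

Both theorems apply to the four-string network of \cite[Section~5]{GR}, for which $r=2$. We discuss two networks with one damper.

\paragraph{A star of three strings.}
Three strings of unit length, density and modulus are joined at one point. The first ends in a unit damper, the second is fixed and the third is free. The sideways estimate of \cite{GR}, started at the damper, controls the sum of the other two forces at the junction but not their difference. So it cannot be continued edge by edge. A related graph is studied in \cite[Theorem~1.7]{ADJL}.

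Here the equivalent string is explicit. Let $(v_2,F_2)$ and $(v_3,F_3)$ be the velocities and forces on the two undamped strings, with the junction at $\zeta=0$. For $0<\zeta<1$ put
\[
(v,F)(\zeta)=\Big(\frac{v_2+v_3}2,\ F_2+F_3\Big)(\zeta),\qquad(v,F)(2-\zeta)=\Big(\frac{v_3-v_2}2,\ F_2-F_3\Big)(\zeta).
\]
The conditions $v_2(1)=0$ and $F_3(1)=0$ make $(v,F)$ continuous at $1$, and $v_2(0)=v_3(0)$ gives $v(2)=0$. Moreover $2\partial_tv=\partial_\zeta F$ and $\partial_tF=2\partial_\zeta v$, and the energy is unchanged. So the star is a single damped string of length three whose density and modulus jump from $1$ to $2$. By Theorem~\ref{thm:classical} it is exponentially stable.

\paragraph{Two loops with incommensurate travel times.}
Let $\tau_1,\tau_2>0$ have an irrational ratio. On $[0,1]$ take $\bm P_1=-\bm1_2$, $\bm G_0=\bm0_2$, $\bm H=\diag(1/\tau_1,1/\tau_2)$ and
\begin{equation}\label{loops}
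(\bm Hx)(0)=\bm K(\bm Hx)(1),\qquad\bm K=\begin{pmatrix}1/2&0\\3/4&1/2\end{pmatrix}.
\end{equation}
Since $\|z\|^2-\|\bm Kz\|^2=\frac3{16}(z_1-2z_2)^2$, Assumption~\ref{ass} holds with $r=1$. The choice $(\bm Hx)(1)=(2,1)$ shows that \eqref{oneend} fails at both ends. The system is exponentially stable, because $\bm K$ is triangular with diagonal entries $1/2$. Its eigenvalues are the zeros of $2e^{s\tau_1}-1$ and of $2e^{s\tau_2}-1$.

By Theorem~\ref{thm:unitary}, the system is unitarily equivalent to an ordinary damped string. Although all its data are constant, one cannot do with finitely many smooth pieces.

\begin{proposition}
No ordinary damped string with piecewise $C^1$ density, on finitely many pieces, is similar to the system \eqref{loops}.
\end{proposition}

\begin{proof}
Suppose there is one. Let $\Phi(s)$ be its transfer matrix for $(v,F)$ from $\zeta=0$ to $\zeta=1$. The eigenvalues of the string are the zeros of $\chi=\Phi_{12}+\Phi_{22}$. The standard high-frequency asymptotics on each piece give $\Phi(s)=\Phi^0(s)+o(1)$ as $|\mathrm{Im}\,s|\to\infty$ on vertical lines. Here $\Phi^0$ is a finite product of constant diagonal matrices of determinant one and of matrices
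\[
\begin{pmatrix}\cosh s\tau&\sinh s\tau\\\sinh s\tau&\cosh s\tau\end{pmatrix}.
\]
Thus $\det\Phi^0=1$, the entry $\Phi^0_{12}$ is odd, and $\Phi^0_{22}$ is even. With $\chi_0=\Phi^0_{12}+\Phi^0_{22}$, it follows that $\chi_0(s)$ and $\chi_0(-s)$ generate the unit ideal in the ring of exponential sums with real exponents.

Let $2e^{s_0\tau_k}=1$. Choose integers $j\to\infty$ such that $e^{2\pi ij\gamma/\tau_k}\to1$ for all exponents $\gamma$ of $\chi_0$. Then $0=\chi(s_0+2\pi ij/\tau_k)\to\chi_0(s_0)$. So $\chi_0$ vanishes at all zeros of $2e^{s\tau_k}-1$. Reduce $\chi_0$ modulo $2e^{s\tau_k}-1$ to a sum with exponents in $[0,\tau_k)$. The remainder is zero, because the sequences $(e^{2\pi ij\gamma/\tau_k})_j$ with $\gamma\in[0,\tau_k)$ are linearly independent.

Hence $2e^{s\tau_1}-1$ divides $\chi_0(s)$, and $2e^{-s\tau_2}-1$ divides $\chi_0(-s)$. Choose an additive map $\varphi:\R\to\R$ with $\varphi(\tau_1)=-\log2$ and $\varphi(\tau_2)=\log2$. The unital ring homomorphism $e^{\gamma s}\mapsto e^{\varphi(\gamma)}$ annihilates both $\chi_0(s)$ and $\chi_0(-s)$. This is a contradiction.
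\end{proof}

\section{Conclusion}\label{sec:conclusion}

For pH networks satisfying Assumption~\ref{ass}, the one-end damping criterion with densities of bounded variation characterizes exponential stability up to similarity. Without interior damping it does so up to unitary equivalence, directly for one damper and after adding matched strings in general. This is a structure theorem rather than a finite test, since the transformation is built from the stable dynamics. Two questions remain open: whether condition (d) on the wave speeds can be removed from Theorem~\ref{thm:similar}, and whether the added strings in Theorem~\ref{thm:unitary}~(ii) are really needed when $r\ge2$.

\end{document}
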